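\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cert}{\mathsf{Cert}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\spn}{\operatorname{span}}

\title{The Sector-Product Loss in Quantum List Decoding and Recovery:\\ Tightness and an MDS Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The list size of a CSS code is at most the product of the list sizes of its \(X\)- and \(Z\)-sectors. Jeronimo and Ma removed this loss for folded quantum Reed--Solomon codes and random CSS codes, using a pairing lemma for entropy and remainder certificates of the classical component codes. We determine the loss when the same certificates hold for the two \emph{logical quotients}, on bounded supports and with small slack. We call such codes sector-optimal.

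Fix a rational rate \(R\in(0,1)\) and a radius \((1-R)/2-\gamma\) with \(0<\gamma\le(1-R)/4\). Each sector of a sector-optimal code has list size at most \(L=\lfloor(1-R)/(2\gamma)\rfloor\), the value given by the coset generalized Singleton bound. We show that, over every sufficiently large constant alphabet, some sector-optimal codes have joint list size exactly \(L^2\).

For sector-optimal CSS codes with MDS components, and for small \(\gamma\), the largest joint list size is exactly
\[
 L\cdot\min\{L,\kappa(R)\}
\]
for an explicit function \(\kappa\). It is attained over fields of size exponential in the block length. There is no loss for \(R\ge1/3\), a constant-factor loss for \(\sqrt5-2<R<1/3\), and the full quadratic loss for \(R<\sqrt5-2\).

For list recovery with fixed rational \(\gamma\) and input list size \(\ell\to\infty\), we obtain folded binary sector-optimal codes with sector list sizes \(\ell^{\beta+o(1)}\) and joint list size \(\ell^{2\beta+o(1)}\), where \(\beta=1+(1+R)/(2\gamma)\). All constructions are probabilistic.
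\end{abstract}

\tableofcontents

\section{Introduction}

A quantum list decoder receives a syndrome and returns the logically distinct low-weight Pauli errors that explain it. The notion goes back to Leung and Smith~\cite{LS08}. Bergamaschi, Golowich, and Gunn~\cite{BGG24} used it, together with quantum list recovery, to build approximate quantum codes approaching the quantum Singleton radius. For a code of rate \(R\) we write
\[
 \delta:=\frac{1-R}{2},\qquad R_1:=1-\delta=\frac{1+R}{2}.
\]
Thus \(\delta\) is that radius, and \(R_1\) is the rate of each component of a balanced CSS code.

\medskip\noindent\textbf{Classical list sizes.}
By the generalized Singleton bound~\cite{ST20}, a code of rate \(R_1\) has list size greater than \(L\) once the radius exceeds \(\frac{L}{L+1}\delta+o(1)\). Chen and Zhang~\cite{CZ25} showed that folded Reed--Solomon codes approach this bound. For list recovery at radius \(\delta-\gamma\), linear codes need lists of size \(\ell^{\Omega(R_1/\gamma)}\)~\cite{CZ25,LS25}. Brakensiek, Chen, Dhar, and Zhang~\cite{BCDZ26} matched the order of this exponent using Brascamp--Lieb inequalities. For the list size of interleaved classical codes, see Gopalan, Guruswami, and Raghavendra~\cite{GGR11}.

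\medskip\noindent\textbf{Quantum list sizes.}
A CSS code has two logical quotients, \(C_X/W_X\) and \(C_Z/W_Z\), where \(W_X\) and \(W_Z\) are the stabilizer subcodes. Let \(L_X,L_Z\) be their list sizes, and let \(L_Q\) be the list size of the quantum code. Then~\cite[Claim~B.3]{BGG24}
\begin{equation}\label{eq:product}
 L_Q\le L_XL_Z.
\end{equation}
Jeronimo and Ma~\cite{JM26} proved a generalized Singleton bound for quotients. They also showed that folded quantum Reed--Solomon (FQRS) codes and random CSS codes avoid the product in~\eqref{eq:product}. For these codes \(L_Q=\Theta(\delta/\gamma)\) at radius \(\delta-\gamma\), whereas~\eqref{eq:product} gives only \(O(\delta^2/\gamma^2)\). Jeronimo, Ma, and Shagrithaya~\cite{JMS26} obtained explicit quantum LDPC codes with optimal list sizes through a joint-sector theory of local properties.

\subsection{Pairing modulo the stabilizer: Two questions}

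The pairing lemma of~\cite{JM26} is applied there to inequalities that hold for the classical codes \(C_X\) and \(C_Z\). Sectorwise guarantees for quantum codes, however, are naturally stated for the quotients. Examples are list decodability in~\cite[Definition~3.2]{GJS26} and the CSS subspace designs of~\cite[Definition~1.8]{JMS26}. We therefore impose the inequalities of~\cite{JM26} only on logically distinct words. For a random variable \(Y\), let \(H(Y)\) be its entropy and \(r(Y):=1-\max_y\Pr[Y=y]\) its remainder.

\begin{definition}[Quotient certificates]\label{def:cert}
A finite set of words of length \(n\) is \emph{\(\alpha\)-certified} if every random word \(Y\) supported on it satisfies
\[
 \sum\nolimits_i H(Y_i)\ge\alpha nH(Y)
 \qquad\text{and}\qquad
 \sum\nolimits_i r(Y_i)\ge\alpha n\,r(Y).
\]
A quotient \(C/W\) satisfies \(\Cert_B(\alpha)\) if every set of at most \(B\) words of \(C\) lying in distinct cosets of \(W\) is \(\alpha\)-certified. A balanced CSS code of rate \(R\) is \emph{\((\eps,B)\)-sector-optimal} if both of its logical quotients satisfy \(\Cert_B(\delta-\eps)\).
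\end{definition}

FQRS codes with large folding are sector-optimal, and so, with high probability, are random CSS codes over large fields~\cite[Lemmas~5.1 and~6.5]{JM26}. Within one sector, Definition~\ref{def:cert} gives the same list-decoding and list-recovery bounds as the classical certificates do. This leaves two questions.

\begin{enumerate}
\item \textbf{Optimal sectors.} \emph{If both sectors are optimal, can~\eqref{eq:product} be improved?}
\item \textbf{Optimal distance.} \emph{If the component codes are also MDS, how large can the loss be?}
\end{enumerate}

\subsection{Our contributions}

For list decoding we use parameters satisfying
\begin{equation}\label{eq:window}
 L\ge2,\qquad B\ge L+1,\qquad 0<\eps<\frac{\delta}{L^2},\qquad
 \frac{L-1}{L}\,\delta\le\rho<\frac{L}{L+1}(\delta-\eps).
\end{equation}
Every radius \(\rho=\delta-\gamma\) with \(0<\gamma\le\delta/2\) is covered: take \(L=\lfloor\delta/\gamma\rfloor\) and \(\eps\) small. In this range an \((\eps,B)\)-sector-optimal code has \(L_X,L_Z\le L\). For scalar codes, no smaller value is possible, up to an \(O(1/n)\) change in the radius~\cite[Lemma~4.1]{JM26}. Throughout, a code has \(n\) registers with alphabet \(\F_q^s\).

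\subsubsection*{1. The full product loss (to Question 1)}

\begin{theorem}\label{thm:qld}
Fix a rational \(R\in(0,1)\) and \(L,B,\eps\) as in~\eqref{eq:window}. There are constants \(q_0\) and \(\eta>0\) with the following property. Whenever \(q^s\ge q_0\), for infinitely many \(n\) there is an \((\eps,B)\)-sector-optimal code \(Q\) of rate \(R\) such that, for every \(\rho\) in~\eqref{eq:window},
\[
 L_X(\rho)=L_Z(\rho)=L,\qquad L_Q(\rho)=L^2.
\]
Every nonzero word of \(C_X\) or \(C_Z\) has weight at least \((\delta-\eps)n\). Moreover, every stabilizer subcode of \(Q\) that discards at most \(\eta sn\) logical qudits still has list size \(L^2\) at these radii.
\end{theorem}

So~\eqref{eq:product} is exactly tight even for optimal sectors, and the pairing lemma does not extend to quotient certificates. The last two assertions show that the loss needs no low-weight stabilizers and cannot be removed by giving up \(o(n)\) logical qudits.

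\subsubsection*{2. The exact loss for MDS codes (to Question 2)}

An \emph{MDS CSS code} is a balanced scalar CSS code whose two components are classical MDS codes. It is a quantum MDS code. Let \(\kappa(R)\) be the supremum of the integers \(K\ge1\) for which there exist \(K\) events of probability \(\delta\), any two of which have union of probability greater than \(1-\delta\). Lemma~\ref{lem:johnson} computes this quantity:
\[
\begin{array}{c|cccccc}
 R&[\frac13,1)&[\frac27,\frac13)&[\frac7{25},\frac27)&[\frac3{11},\frac7{25})&\cdots&(0,\sqrt5-2)\\[2pt]\hline
 \kappa(R)&1&3&4&5&\cdots&\infty
\end{array}
\]
For \(R>\sqrt5-2\) it satisfies \(\kappa(R)<4R/(R^2+4R-1)\).

\begin{theorem}\label{thm:mds}
Fix a rational \(R\in(0,1)\) and \(L,B,\eps,\rho\) as in~\eqref{eq:window}.
\begin{enumerate}[label=(\roman*)]
\item Every \((\eps,B)\)-sector-optimal MDS CSS code of rate \(R\) satisfies
\[
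 L_Q(\rho)\le L\cdot\min\{L,\kappa(R)\}.
\]
\item Suppose \(L\ge L_0\), where \(L_0\) depends only on \(R\). For infinitely many \(n\) and every prime power \(q\ge2^{n+4}\), some such code over \(\F_q\) attains equality.
\end{enumerate}
\end{theorem}

The \(O(\delta/\gamma)\) bound of~\cite{JM26} therefore extends to all sector-optimal MDS CSS codes when \(R>\sqrt5-2\), and fails for some of them when \(R<\sqrt5-2\).

\subsubsection*{3. The list-recovery exponent doubles (to Question 1)}

\begin{theorem}\label{thm:qlr}
Fix rationals \(R\in(0,1)\) and \(\gamma\in(0,\delta]\), and put \(\rho:=\delta-\gamma\) and \(\beta:=(1-\rho)/\gamma\). Let \(\ell,B\ge2\) and \(0<\eps<\gamma\). For every sufficiently large \(s\) and infinitely many \(n\), there is an \((\eps,B)\)-sector-optimal code of rate \(R\) over \(\F_2^s\) with
\[
 L_X(\rho,\ell),\,L_Z(\rho,\ell)\le(2\ell)^{(1-\rho)/(\gamma-\eps)},
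 \qquad
 L_Q(\rho,\ell)\ge\frac{\eps^2}{16}\Bigl(\frac\ell2\Bigr)^{2\beta}.
\]
\end{theorem}

Take \(\eps=1/\log\ell\) and let \(\ell\to\infty\). Together with~\eqref{eq:product}, the theorem gives \(L_X,L_Z=\ell^{\beta+o(1)}\) and \(L_Q=\ell^{2\beta+o(1)}\). Table~\ref{tab:results} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Task&Codes&Each sector&Largest joint list&Reference\\
\midrule
Decoding&FQRS, random CSS&\(\le L\)&\(\le L\)&\cite{JM26}\\
Decoding&sector-optimal&\(\le L\)&\(L^2\)&Theorem~\ref{thm:qld}\\
Decoding&\quad and MDS, \(R\ge1/3\)&\(\le L\)&\(L\)&Theorem~\ref{thm:mds}\\
Decoding&\quad and MDS, \(\sqrt5-2<R<1/3\)&\(\le L\)&\(\kappa(R)L\)&Theorem~\ref{thm:mds}\\
Decoding&\quad and MDS, \(R<\sqrt5-2\)&\(\le L\)&\(L^2\)&Theorem~\ref{thm:mds}\\
Recovery&sector-optimal&\(\le\ell^{\beta+o(1)}\)&\(\ell^{2\beta+o(1)}\)&Theorem~\ref{thm:qlr}\\
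\bottomrule
\end{tabular}
\caption{List sizes at radius \(\delta-\gamma\), with \(L=\lfloor\delta/\gamma\rfloor\). Each row is subject to the alphabet, slack, and support conditions of the cited result. The MDS rows assume large \(L\), and the last row takes \(\ell\to\infty\).}
\label{tab:results}
\end{table}

Our codes are non-explicit and their large lists are planted. They do not affect the positive results of~\cite{JM26,JMS26}. They show that those results cannot be derived from the quotient certificates alone.

\subsection{Technical overview}

\begin{enumerate}
\item \textbf{One class, many representatives.}
A quotient certificate examines one representative of each class. A joint list may represent the same \(X\)-class by a different word for each \(Z\)-class it is paired with. If at most \(K\) representatives of a class fit in a ball, the list splits into \(K\) parts to which the pairing lemma applies. This gives \(L_Q\le KL\). For MDS codes, the Johnson bound for the stabilizer subcode gives \(K\le\kappa(R)\).

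\item \textbf{The row--column seed.}
Consider \(L\times L\) arrays whose entries sum to zero. Let the \(X\)-class of an array be its vector of row sums, and the \(Z\)-class its vector of column sums. Each register hides one row and one column, and possibly more. Hiding a row costs nothing on a set of arrays with distinct row sums, because the remaining rows determine the missing sum. So in each sector a cell is effectively seen with probability \(\delta\), although it is actually seen with probability only \(\frac{L-1}{L}\delta\). The \(L^2\) single-cell errors form the joint list. For \(L=2\), these are four errors on disjoint blocks of \(\delta n/2\) registers. The layout is reminiscent of the Bacon--Shor code~\cite{Bac06}.

\item \textbf{Planting.}
We complete the seed to a CSS code of rate \(R\) at random. A union bound over collision patterns, in the style of~\cite{LMS25} and~\cite[Section~6.1]{JM26}, certifies the code modulo the seed. The pairing lemma, used this time inside a single sector, combines that certificate with the certificate of the seed.
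\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation and states the two results that we import. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:plant} turns seeds into codes. Sections~\ref{sec:qld} and~\ref{sec:qlr} construct the seeds for list decoding and list recovery.

\section{Preliminaries}\label{sec:prelim}

\subsection{CSS codes and their list sizes}

Let \(\Sigma:=\F_q^s\) and \(N:=sn\). Dimensions and duals are taken over \(\F_q\), and weights count registers. A balanced CSS code of rate \(R\) is given by subspaces \(W_X\le C_X\le\Sigma^n\) of dimensions \(\delta N\) and \(R_1N\), together with \(W_Z:=C_X^\perp\) and \(C_Z:=W_X^\perp\). Its normalizer and stabilizer labels are \(\cN:=C_X\oplus C_Z\) and \(\cS:=W_X\oplus W_Z\). The index \(\sigma\) ranges over \(\{X,Z\}\).

We use the quotient formulation of~\cite[Section~2.1]{JM26}. A word \(c\) is \emph{\(\rho\)-close} to sets \(S_1,\dots,S_n\) if \(c_i\notin S_i\) for at most \(\rho n\) indices \(i\). The sector list size \(L_\sigma(\rho,\ell)\) is the largest number of words of \(C_\sigma\), in distinct cosets of \(W_\sigma\), that are \(\rho\)-close to common sets of size at most \(\ell\). The joint list size \(L_Q(\rho,\ell)\) is defined in the same way for \(\cN/\cS\), with \(S_i\subseteq\Sigma\times\Sigma\). This definition applies to any stabilizer code. We omit \(\ell\) when it equals \(1\). In that case, subtracting the center turns a list into stabilizer-distinct errors of weight at most \(\rho n\) with a common syndrome.

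\subsection{Brascamp--Lieb inequalities and pairing}

The symbol \(\Phi\) denotes either \(H\) or \(r\). Both are invariant under injective relabeling.

\begin{theorem}[Discrete Brascamp--Lieb inequalities~\cite{CCE09,CDKSY13,BCDZ26}; see~{\cite[Theorem~2.11]{JM26}}]\label{thm:bl}
Let \(\pi\) be a finitely supported random linear map on a finite vector space \(U\). Suppose that \(\E_\pi\dim\pi(U')\ge\alpha\dim U'\) for every \(U'\le U\). Then \(\E_\pi\Phi(\pi Y)\ge\alpha\Phi(Y)\) for every random \(Y\in U\).
\end{theorem}

A special case is Shearer's inequality for \(\Phi\). If \(Y\in\F_q^k\) and a random set \(J\subseteq[k]\) contains each index with probability at least \(\alpha\), then
\begin{equation}\label{eq:shearer}
 \E_J\,\Phi(Y_J)\ge\alpha\Phi(Y).
\end{equation}
Indeed, if \(I\) is an information set of \(U'\), then \(\dim U'|_J\ge|I\cap J|\).

\begin{lemma}[Pairing; {\cite[Lemma~3.1]{JM26}}]\label{lem:pairing}
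Let \(\mathcal A\) be a finite set of pairs \((x,z)\) of words of length \(n\). Suppose that its projection to the first component is \(\alpha\)-certified, and that so is every fiber \(\{z:(x,z)\in\mathcal A\}\). Then \(\mathcal A\), viewed as a set of words with symbols \((x_i,z_i)\), is \(\alpha\)-certified.
\end{lemma}

We include the standard conversion from certificates to list sizes~\cite{BCDZ26} in the form we need.

\begin{lemma}\label{lem:convert}
Let \(\cL\) be an \(\alpha\)-certified set of \(M\) words, all \(\rho\)-close to sets of size at most \(\ell\), where \(\rho<\alpha\le1\).
\begin{enumerate}[label=(\alph*)]
\item If \(\ell=1\), then \(\rho\ge\frac{M-1}{M}\alpha\).
\item In general, \(\log M\le\frac{1-\rho}{\alpha-\rho}\log\frac{\ell}{1-\rho}\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(Y\) be uniform on \(\cL\), and put \(a_i:=\Pr[Y_i\in S_i]\). The mean \(a\) of the \(a_i\) is at least \(1-\rho\). If \(\ell=1\), then \(r(Y_i)\le1-a_i\) and \(r(Y)=1-1/M\), which gives (a).

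Every value taken by \(Y_i\) has probability at least \(1/M\). Hence \(H(Y_i)\le a_i\log(\ell/a_i)+(1-a_i)\log M\). Averaging over \(i\) and using concavity gives
\[
 \log M\le\frac{a}{a-(1-\alpha)}\log\frac\ell a .
\]
Both factors are nonnegative and nonincreasing in \(a\), so (b) follows.
\end{proof}

Under~\eqref{eq:window}, part (a) with \(M=L+1\) shows that sector-optimal codes have \(L_X(\rho),L_Z(\rho)\le L\). By~\eqref{eq:product},
\begin{equation}\label{eq:square}
 L_Q(\rho)\le L^2.
\end{equation}

\section{Achievability: The list size of the stabilizer}\label{sec:upper}

\subsection{Pairing with several representatives}

\begin{proposition}\label{prop:KL}
Assume~\eqref{eq:window}, and let \(Q\) be \((\eps,B)\)-sector-optimal. If every ball of radius \(\rho n\) contains at most \(K\) words of \(W_X\), then \(L_Q(\rho)\le KL\).
\end{proposition}

\begin{proof}
Take a joint list. Its \(X\)-words lie in one ball of radius \(\rho n\), so each coset of \(W_X\) contains at most \(K\) of them. Number the \(X\)-words within each coset from \(1\) to at most \(K\), and split the list according to the number of the \(X\)-word.

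Suppose that some part contains a set \(\mathcal A\) of \(L+1\) pairs. Distinct \(X\)-words of \(\mathcal A\) lie in distinct cosets of \(W_X\). The \(Z\)-words over a fixed \(X\)-word lie in distinct cosets of \(W_Z\), because the pairs are distinct modulo \(\cS\). By Lemma~\ref{lem:pairing}, \(\mathcal A\) is \((\delta-\eps)\)-certified. Lemma~\ref{lem:convert}(a) then contradicts~\eqref{eq:window}. Hence each of the \(K\) parts has at most \(L\) pairs.
\end{proof}

\subsection{MDS stabilizers}

For \(K\ge2\) and \(0<\theta<1\), let \(\omega_K(\theta)\) be the maximum, over \(K\) events of probability \(\theta\), of the least probability of a union of two of them. Set \(\omega_1:=1\). Then
\[
 \kappa(R)=\sup\{K:\omega_K(\delta)>1-\delta\}.
\]
Enlarging events shows that \(\omega_K(\theta)\) is nondecreasing in \(\theta\), and deleting events shows that it is nonincreasing in \(K\). The next lemma is Johnson's counting argument~\cite{Joh62}.

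\begin{lemma}\label{lem:johnson}
Let \(K\ge2\) and \(t:=\lfloor K\theta\rfloor\). Then
\[
 2\theta-\theta^2\ \le\ \omega_K(\theta)=2\theta-\frac{t(2K\theta-t-1)}{K(K-1)}\ \le\ 2\theta-\theta^2+\frac{\theta(1-\theta)}{K-1}.
\]
For rational \(\theta\), the maximum is attained by a law with rational probabilities. Moreover, \(\kappa(R)=\infty\) for \(R<\sqrt5-2\), and \(\kappa(R)<4R/(R^2+4R-1)\) for \(R>\sqrt5-2\).
\end{lemma}

\begin{proof}
Independent events give the first inequality. For general events, let \(T\) count those that occur. The average probability of a pairwise intersection is \(\E[T(T-1)]/(K(K-1))\). Since \((T-t)(T-t-1)\ge0\), we have
\[
 \E[T(T-1)]\ge t(2K\theta-t-1).
\]
Equality holds, with all intersections equally likely, if \(T\in\{t,t+1\}\) has mean \(K\theta\) and the set of events that occur is uniform given \(T\). This proves the formula and the rationality claim. The last inequality follows from \(\E[T^2]\ge(K\theta)^2\).

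For the claims about \(\kappa\), use the two inequalities at \(\theta=\delta\), together with
\[
 (1-\delta)-(2\delta-\delta^2)=\frac{R^2+4R-1}{4},\qquad \delta(1-\delta)=\frac{1-R^2}{4}.\qedhere
\]
\end{proof}

The values of \(\kappa\) in the introduction come from this formula. For \(1/3<\delta<2/5\), the numbers \(\omega_3(\delta),\dots,\omega_6(\delta)\) are \(\delta+\frac13\), \(\frac43\delta+\frac16\), \(\frac32\delta+\frac1{10}\), and \(\frac65\delta+\frac15\). For \(\delta\le1/3\), we have \(\omega_2(\delta)=2\delta\le1-\delta\).

\begin{proof}[Proof of Theorem~\ref{thm:mds}(i)]
The code \(W_X=C_Z^\perp\) is MDS of dimension \(\delta n\), so its distance exceeds \((1-\delta)n\). Suppose that \(K\) of its words lie in a ball of radius \(\rho n<\delta n\). Consider the sets on which they differ from the center, as events for a uniformly random register. These events have probability less than \(\delta\), and their pairwise unions have probability greater than \(1-\delta\). Hence \(K\le\kappa(R)\). Now apply Proposition~\ref{prop:KL} and~\eqref{eq:square}.
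\end{proof}

\section{A planting framework for CSS codes}\label{sec:plant}

\subsection{Random completion}

\begin{lemma}[Completion]\label{lem:complete}
Fix a rational \(R\in(0,1)\), an integer \(B\ge2\), and \(0<\eps<\delta\). Put
\[
 \eta_0:=\min\{\delta/4,\ R/4,\ \eps/(8B)\}.
\]
Let \(q^s\ge B^{4B/\eps}\), and let \(n\) be sufficiently large in terms of \(R,B,\eps\), with \(\delta n\) an integer. Suppose that \(P_\sigma^0\le P_\sigma\le\Sigma^n\) satisfy \(\dim P_\sigma\le\eta_0N\) and \(P_X\perp P_Z\), and that both quotients \(P_\sigma/P_\sigma^0\) satisfy \(\Cert_B(\delta-\eps)\).

Then there is a balanced CSS code of rate \(R\) such that
\begin{equation}\label{eq:incidence}
 P_\sigma\le C_\sigma,\qquad P_\sigma\cap W_\sigma=P_\sigma^0\qquad(\sigma\in\{X,Z\}),
\end{equation}
and both quotients \(C_\sigma/P_\sigma^0\) satisfy \(\Cert_B(\delta-\eps)\). In particular, the code is \((\eps,B)\)-sector-optimal.

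Suppose in addition that \(s=1\) and \(q\ge2^{n+4}\), that nonzero words of \(P_\sigma\) have weight greater than \(\delta n\), and that nonzero words of \(P_\sigma^0\) have weight greater than \(R_1n\). Then the code can be chosen MDS.
\end{lemma}

\begin{proof}
Let \(\Omega\) be the set of balanced CSS codes of rate \(R\) satisfying~\eqref{eq:incidence}. We show that a uniform element of \(\Omega\) fails the requirements on the \(X\)-sector with probability less than \(1/4\). The hypotheses and the definition of \(\Omega\) are symmetric in the two sectors, so the same bound holds for \(Z\), and the lemma follows. Write \(D:=\eta_0N\). All \(o(1)\) terms below are uniform in \(q\) and \(s\).

\smallskip\noindent\textit{Step 1: sampling from \(\Omega\).}
Choose independently
\begin{itemize}[nosep]
\item \(\delta N-\dim P_X^0\) uniform vectors \(g_j\in P_Z^\perp\), and
\item \(RN-\dim(P_X/P_X^0)\) uniform vectors \(h_j\in(P_Z^0)^\perp\).
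\end{itemize}
Set \(W_X:=P_X^0+\spn\{g_j\}\) and \(C_X:=P_X+\spn\{g_j,h_j\}\). Call the sample \emph{valid} if all sampled vectors are linearly independent modulo \(P_X\), and the \(h_j\) span \((P_Z^0)^\perp/P_Z^\perp\). Independence fails with probability at most \(Nq^{D-\delta N}\). Spanning fails with probability at most \(q^{2D-RN}\), by a union bound over linear functionals. So the sample is valid with probability \(1-o(1)\).

The \(Z\)-conditions in~\eqref{eq:incidence} are equivalent to
\[
 W_X\le P_Z^\perp,\qquad C_X+P_Z^\perp=(P_Z^0)^\perp.
\]
Since \(P_X\le P_Z^\perp\), a valid sample gives an element of \(\Omega\). Conversely, the valid samples giving a fixed element of \(\Omega\) are exactly those in which \((g_j)\) is a basis of \(W_X\) modulo \(P_X^0\) and \((h_j)\) is a basis of \(C_X\) modulo \(W_X+P_X\). Their number depends only on the dimensions. Hence, conditioned on validity, the code is uniform in \(\Omega\).

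Let \(G:\F_q^k\to\Sigma^n\) be the linear map whose columns are the sampled vectors, so that \(k\le R_1N\). Adding an independent uniform map \(\F_q^k\to P_Z^\perp\) does not change the law of \(G\). Therefore, for every fixed \(d\)-dimensional \(U'\le\F_q^k\) and every linear map \(F:U'\to\Sigma^n\),
\begin{equation}\label{eq:spread}
 \Pr[G|_{U'}=F]\le q^{Dd}\,q^{-Nd}.
\end{equation}

\smallskip\noindent\textit{Step 2: collisions modulo the planted space.}
Given \(y_1,\dots,y_B\in P_X\) and \(u_1,\dots,u_B\in\F_q^k\), with repetitions allowed, put \(c_j:=y_j+Gu_j\) and
\[
 U:=\spn\{u_j-u_{j'}\},\qquad
 V_i:=\spn\{u_j-u_{j'}:c_{j,i}=c_{j',i}\}.
\]
We claim that, with probability \(1-o(1)\), every such choice satisfies
\begin{equation}\label{eq:design}
 \sum\nolimits_i\dim(V_i\cap U')\le(R_1+\eps)n\dim U'
 \qquad\text{for all }U'\le U.
\end{equation}
For a violation with \(\dim U'=d\), where \(1\le d\le B\), record the following data:
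\begin{itemize}[nosep]
\item an ordered basis of \(U'\), with at most \(q^{R_1Nd}\) choices;
\item the words \(y_1,\dots,y_B\), with at most \(q^{BD}\) choices;
\item for every \(i\), the partition of \([B]\) by the value of \(c_{j,i}\), with at most \(B^{Bn}\) choices in all;
\item the space of linear relations among \(u_1,\dots,u_B\) and the basis of \(U'\), with at most \(q^{4B^2}\) choices.
\end{itemize}
An element \(w\) of \(V_i\) has the form \(\sum\mu_{jj'}(u_j-u_{j'})\), summed over pairs that collide at register \(i\). For such an element,
\[
 (Gw)_i=-\sum\mu_{jj'}(y_{j,i}-y_{j',i}).
\]
The recorded relations tell us which of these combinations lie in \(U'\), and give their coordinates in the recorded basis. Thus the data determine every \(V_i\cap U'\) and the restriction of \(w\mapsto(Gw)_i\) to it.

Since~\eqref{eq:design} is violated, at most a \(q^{-(R_1+\eps)Nd}\) fraction of all linear maps \(U'\to\Sigma^n\) have these restrictions. By~\eqref{eq:spread}, the probability of any violation is at most
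\[
 \sum_{d=1}^Bq^{BD+4B^2}\,B^{Bn}\,q^{Dd-\eps Nd}
 \le B\,q^{4B^2-\eps N/2}=o(1).
\]
Here we used \(2BD\le\eps N/4\) and \(B^{Bn}\le q^{\eps N/4}\).

\smallskip\noindent\textit{Step 3: pairing inside one sector.}
Assume validity and~\eqref{eq:design}. Take at most \(B\) words \(c_j=y_j+Gu_j\) of \(C_X\) in distinct cosets of \(P_X^0\). Define auxiliary words \(x_j\) by
\[
 x_{j,i}:=u_j-u_1+V_i\in U/V_i.
\]
By~\eqref{eq:design}, the quotient maps \(U\to U/V_i\), for a uniform \(i\), satisfy the hypothesis of Theorem~\ref{thm:bl} with \(\alpha=\delta-\eps>0\). In particular \(\bigcap_iV_i=0\), so \(x_j=x_{j'}\) exactly when \(u_j=u_{j'}\). By that theorem, \(\{x_j\}\) is \((\delta-\eps)\)-certified.

The words \(c_j\) sharing one value of \(u_j\) form a translate of a set of words of \(P_X\) in distinct cosets of \(P_X^0\). They are \((\delta-\eps)\)-certified by hypothesis. Lemma~\ref{lem:pairing} shows that \(\{(x_j,c_j)\}\) is \((\delta-\eps)\)-certified.

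By the definition of \(V_i\), the equality \(c_{j,i}=c_{j',i}\) implies \(x_{j,i}=x_{j',i}\). Dropping the auxiliary words therefore changes no entropy and no remainder. Hence \(C_X/P_X^0\) satisfies \(\Cert_B(\delta-\eps)\).

\smallskip\noindent\textit{Step 4: the MDS property.}
Assume the additional hypotheses, and fix \(I\subseteq[n]\) with \(|I|=\delta n\). No nonzero word of \(P_X^0\) vanishes on \(I\), so \(P_X^0\) injects into \(\F_q^I\). No nonzero word of \(P_Z\) is supported in \(I\), so \(P_Z^\perp\) projects onto \(\F_q^I\). The restrictions \(g_j|_I\) are thus independent and uniform. Together with \(P_X^0|_I\), they span \(\F_q^I\) except with probability at most \(\sum_{j\ge1}q^{-j}\le2/q\).

A union bound over \(I\) shows that \(W_X\), and hence its dual \(C_Z\), is MDS except with probability \(2^{n+1}/q\le1/8\). After conditioning on validity, the total failure probability is at most \(1/8+o(1)<1/4\).
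\end{proof}

\subsection{From seeds to codes}

\begin{definition}[Seeds]\label{def:seed}
A \emph{seed of size \(D\)} consists of:
\begin{itemize}[nosep]
\item an \(\F_q\)-vector space \(\cM\) of dimension at most \(D\);
\item two linear maps \(\lambda_X,\lambda_Z\) defined on \(\cM\);
\item linear maps \(\pi_1,\dots,\pi_T:\cM\to\F_q^D\), called \emph{views}, with trivial common kernel;
\item a distribution \((p_t)\) on \([T]\) with positive rational probabilities.
\end{itemize}
The seed has \emph{coefficient \(\alpha\)} if \(\E_t\Phi(\pi_tY)\ge\alpha\Phi(Y)\) for both choices of \(\Phi\), whenever \(\lambda_X\) or \(\lambda_Z\) is injective on the support of \(Y\). The \emph{visibility} of \(y\in\cM\) is \(v(y):=\Pr_t[\pi_ty\ne0]\).

A \emph{\((\rho,\ell)\)-list} is a set \(\cL\subseteq\cM\) on which \((\lambda_X,\lambda_Z)\) is injective, together with sets \(S_t\subseteq\F_q^D\) of size at most \(\ell\), such that \(\Pr_t[\pi_ty\notin S_t]\le\rho\) for every \(y\in\cL\).
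\end{definition}

\begin{proposition}\label{prop:seed}
Fix \(R,B,\eps\) as in Lemma~\ref{lem:complete}, a number \(0<\tau\le\eps/(2B^2)\), and the probabilities \((p_t)\). There are \(q_0,n_0\) and \(\eta_1>0\) with the following property. Let \(q^s\ge q_0\) and \(n\ge n_0\), with \(\delta n\) and all \(p_tn/2\) integers. For every seed with these probabilities, size \(D\le\eta_1N\), and coefficient \(\delta-\eps/2\), there are an \((\eps,B)\)-sector-optimal code of rate \(R\) and linear maps \(\iota_\sigma:\cM\to C_\sigma\) such that:
\begin{enumerate}[label=(\alph*)]
\item \(\iota_\sigma y\in W_\sigma\) if and only if \(\lambda_\sigma y=0\).
\item For every \((\rho,\ell)\)-list \(\cL\), the pairs \((\iota_Xy,\iota_Zy)\) with \(y\in\cL\) are \(\rho\)-close to common sets of size at most \(\ell\). Hence \(L_Q(\rho,\ell)\ge|\cL|\).
\item If \(v(y)\ge\delta\) for all \(y\ne0\), then nonzero words of \(C_\sigma\) have weight at least \((\delta-\eps)n\).
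\item Suppose that \(s=1\) and \(q\ge2^{n+4}\), that \((1-\tau)v(y)>\delta\) for all \(y\ne0\), and that \((1-\tau)v(y)>R_1\) for all nonzero \(y\in\ker\lambda_X\cup\ker\lambda_Z\). Then the code is MDS.
\end{enumerate}
\end{proposition}

\begin{proof}
Take \(\eta_1:=\min\{\eta_0,\tau\min_tp_t/4\}\) and \(q_0>\max\{B^{4B/\eps},4^{1/\tau}\}\), and put \(n_t:=p_tn/2\). There is a linear map \(E_t:\F_q^D\to\Sigma^{n_t}\) under which every nonzero input has at most \(\tau n_t\) zero symbols. Indeed, a uniformly random map fails with probability at most \(q^D2^{n_t}q^{-s\tau n_t}<1\).

Give view \(t\) a block of \(2n_t=p_tn\) registers, and define
\[
 \iota_Xy:=(E_t\pi_ty,\ E_t\pi_ty)_t,\qquad
 \iota_Zy:=(E_t\pi_ty,\ -E_t\pi_ty)_t.
\]
Set \(P_\sigma:=\iota_\sigma(\cM)\) and \(P_\sigma^0:=\iota_\sigma(\ker\lambda_\sigma)\). The two halves of each block cancel in every inner product, so \(P_X\perp P_Z\). The word \(\iota_\sigma y\) has weight at least \((1-\tau)v(y)n\), so \(\iota_\sigma\) is injective.

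Let \(Y\) be supported on at most \(B\) elements with distinct images under \(\lambda_\sigma\). In block \(t\), all but a \(B^2\tau\) fraction of the registers separate all distinct values of \(\pi_tY\). Consequently,
\[
 \sum\nolimits_i\Phi\bigl((\iota_\sigma Y)_i\bigr)
 \ge(1-B^2\tau)\,n\,\E_t\Phi(\pi_tY)
 \ge(\delta-\eps)n\,\Phi(Y).
\]
Lemma~\ref{lem:complete} now gives the code, together with (a) and (d).

For (b), encode each element of \(S_t\) by the same two formulas. This gives at most \(\ell\) paired symbols at each register of block \(t\). The pair belonging to \(y\) agrees with these sets throughout the block whenever \(\pi_ty\in S_t\). By (a), the pairs are distinct modulo \(\cS\).

For (c), nonzero words of \(P_\sigma^0\) have weight at least \((1-\tau)\delta n\ge(\delta-\eps)n\). For \(c\in C_\sigma\setminus P_\sigma^0\), apply the certificate of \(C_\sigma/P_\sigma^0\) to the uniform distribution on \(\{0,c\}\).
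\end{proof}

\section{Quantum list decoding}\label{sec:qld}

\subsection{The row--column seed}

Fix integers \(L\ge2\), \(1\le K\le L\), and \(m\ge1\), and put
\[
 \theta:=\frac{L}{L-1}\,\delta<1.
\]
A \emph{cell} is a pair \((a,b)\in\mathbb Z_L^2\) with \(b-a\in\{0,\dots,K-1\}\). It lies in row \(a\), column \(b\), and diagonal \(b-a\). There are \(KL\) cells, and two cells sharing a row or a column lie on different diagonals.

Let \(\cM\) be the space of arrays that assign a vector of \(\F_q^m\) to each cell and have total sum zero. Let \(\lambda_X\) give the row sums and \(\lambda_Z\) the column sums.

To sample a view, choose independently a uniform row \(a_0\), a uniform column \(b_0\), and a random set \(\Delta\) of diagonals. Each diagonal belongs to \(\Delta\) with probability \(\theta\). For \(K\ge2\), we take the rational law attaining \(\omega_K(\theta)\) in Lemma~\ref{lem:johnson}. A cell \((a,b)\) is \emph{visible} if
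\[
 a\ne a_0,\qquad b\ne b_0,\qquad b-a\in\Delta.
\]
The view replaces every other entry by zero. The size of the seed is \(KLm\), and its probabilities do not depend on \(q\) or \(m\).

Fix a cell \(c_0\). For a cell \(c\) and \(\xi\in\F_q^m\), let \(\xi e_c\) be the array with the single entry \(\xi\) at \(c\), and put \(y_c(\xi):=\xi e_c-\xi e_{c_0}\in\cM\).

\begin{lemma}\label{lem:rowcol}
The row--column seed has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It has coefficient \(\delta\).
\item For every \(\xi\ne0\), the \(KL\) arrays \(y_c(\xi)\) form a \((\frac{L-1}{L}\delta,1)\)-list.
\item Every nonzero \(y\) has \(v(y)\ge\delta\). In particular, the views have trivial common kernel.
\item Put \(\omega:=(1-2/L)^2\omega_K(\theta)\). Every nonzero \(y\) has \(v(y)\ge\min\{\delta\frac{L^2-2}{L^2-L},\omega\}\), and every nonzero \(y\in\ker\lambda_X\cup\ker\lambda_Z\) has \(v(y)\ge\omega\).
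\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that \(\lambda_X\) is injective on the support of \(Y\), and condition on \(a_0\). Two arrays of \(\cM\) that agree outside row \(a_0\) have the same row sums, since both have total sum zero. Deleting row \(a_0\) is therefore injective on the support of \(Y\) and preserves \(\Phi(Y)\). Each remaining cell is visible with conditional probability \((1-1/L)\theta=\delta\). Now~\eqref{eq:shearer} gives the claim. For \(\lambda_Z\), exchange rows and columns.

(b) The row sums of \(y_c(\xi)\) determine the row of \(c\), and its column sums determine the column. Hence \((\lambda_X,\lambda_Z)\) is injective on these arrays. Let \(S_t\) consist of the array obtained from \(-\xi e_{c_0}\) by zeroing the hidden cells. Then \(\pi_ty_c(\xi)\in S_t\) unless \(c\) is visible. That event has probability \((1-1/L)^2\theta=\frac{L-1}{L}\delta\).

(c) A nonzero \(y\in\cM\) has two nonzero cells. By symmetry, assume that they lie in different columns. Given \(b_0\), one of them avoids column \(b_0\), and it is visible with conditional probability \(\delta\).

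(d) Suppose that two nonzero cells lie on different diagonals. Both avoid \(a_0\) and \(b_0\) with probability at least \((1-2/L)^2\). Independently, one of their diagonals belongs to \(\Delta\) with probability at least \(\omega_K(\theta)\). So \(v(y)\ge\omega\). This case covers every nonzero element of \(\ker\lambda_X\) or \(\ker\lambda_Z\), because such an element has two nonzero cells in one row or in one column.

Otherwise, two nonzero cells share a diagonal, and so have distinct rows and distinct columns. The pair \((a_0,b_0)\) hides both with probability \(2/L^2\). Hence \(v(y)\ge\theta(1-2/L^2)=\delta\frac{L^2-2}{L^2-L}\).
\end{proof}

\subsection{Matching list sizes}

\begin{proof}[Proof of Theorem~\ref{thm:qld}]
Apply Proposition~\ref{prop:seed} to the row--column seed with \(K=L\), \(\tau=\eps/(2B^2)\), and \(m=\lfloor\eta_1N/L^2\rfloor\). By Lemma~\ref{lem:rowcol}, the resulting code is sector-optimal, has the stated minimum weight, and satisfies \(L_Q(\rho)\ge L^2\) for all \(\rho\ge\frac{L-1}{L}\delta\). Under~\eqref{eq:window} we also have \(L_X,L_Z\le L\). By~\eqref{eq:product}, all three bounds are equalities.

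It remains to treat subcodes. Put \(\eta:=\eta_1/(4L^4)\). A stabilizer subcode discarding at most \(\eta N\) logical qudits has label groups \(\cS\le\cS'\le\cN'\le\cN\) with
\[
 [\cS':\cS]=[\cN:\cN']\le q^{\eta N}.
\]
Every list for the subcode is a list for \(Q\), so its list size is at most \(L^2\).

For each cell \(c\), define the additive map \(\phi_c:\F_q^m\to\cN\) by
\[
 \phi_c(\xi):=\bigl(\iota_Xy_c(\xi),\ \iota_Zy_c(\xi)\bigr).
\]
At least \(q^{m-L^2\eta N}\) vectors \(\xi\) satisfy \(\phi_c(\xi)\in\cN'\) for all \(c\). For \(c\ne c'\), the map \(\phi_c-\phi_{c'}\) is injective modulo \(\cS\), by Lemma~\ref{lem:rowcol}(b) and Proposition~\ref{prop:seed}(a). It therefore sends at most \(q^{\eta N}\) vectors into \(\cS'\).

For large \(n\) we have \(q^{m-L^2\eta N}>L^4q^{\eta N}\). Thus, for some \(\xi\), all \(\phi_c(\xi)\) lie in \(\cN'\) and are distinct modulo \(\cS'\). This \(\xi\) is nonzero, so Proposition~\ref{prop:seed}(b) places these \(L^2\) pairs in one ball of radius \(\frac{L-1}{L}\delta n\).
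\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mds}(ii)]
Write \(\kappa:=\kappa(R)\). Put \(\omega^*:=\omega_\kappa(\delta)\) if \(\kappa\) is finite, and \(\omega^*:=2\delta-\delta^2\) otherwise. In both cases \(\omega^*>R_1\). In the second case this follows from Lemma~\ref{lem:johnson}, because a rational \(R\) differs from \(\sqrt5-2\).

Choose \(L_0\ge3\) with \((1-2/L_0)^2\omega^*>R_1\), and with \(L_0\ge\kappa\) if \(\kappa\) is finite. For \(L\ge L_0\), take the row--column seed with \(K=\min\{L,\kappa\}\) and \(m=1\). Then \(\omega_K(\theta)\ge\omega_K(\delta)\ge\omega^*\).

By Lemma~\ref{lem:rowcol}(d), every nonzero array has visibility greater than \(\delta\), and every nonzero element of \(\ker\lambda_X\cup\ker\lambda_Z\) has visibility greater than \(R_1\). The margins do not depend on \(q\). For small enough \(\tau\), Proposition~\ref{prop:seed}(d) therefore gives a sector-optimal MDS CSS code. It has \(L_Q(\rho)\ge KL\) by Lemma~\ref{lem:rowcol}(b), which matches part (i).
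\end{proof}

\section{Quantum list recovery}\label{sec:qlr}

\subsection{The hashing seed}

Let \(q=2\), and let \(\rho,\gamma,\beta,\ell,\eps\) be as in Theorem~\ref{thm:qlr}. Put
\[
 a:=\lfloor\log_2\ell\rfloor,\qquad
 k:=\lfloor\beta a\rfloor,\qquad
 j:=\lceil\log_2(1/\eps)\rceil,\qquad
 b:=k-j.
\]
Since \(\beta>1\), we have \(k\ge a\ge1\). Assume for now that \(b\ge1\).

Let \(\cM:=\F_2^b\oplus\F_2^b\), and let \(\lambda_X,\lambda_Z\) be the two projections. With probability \(\rho\), the view is the identity. Otherwise it is a uniformly random linear map \(\cM\to\F_2^a\). We pad the outputs with zeros to a common length.

\begin{lemma}\label{lem:hash}
The hashing seed has coefficient \(\delta-\eps/2\), and \(\cM\) is a \((\rho,\ell)\)-list.
\end{lemma}

\begin{proof}
For the second claim, take \(S_t=\F_2^a\) for each random map, and any singleton for the identity view.

For the first claim, suppose that \(\lambda_X\) or \(\lambda_Z\) is injective on the support of \(Y\). The support then has at most \(2^b\) points. Let \(h:\cM\to\F_2^k\) be a uniformly random linear map. Call a support point \emph{isolated} if no other support point has the same image under \(h\). Each point is isolated with probability at least \(1-2^{b-k}\ge1-\eps\).

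Write \(p_y:=\Pr[Y=y]\), and let \(y_\star\) be a most likely point. Then
\[
 H(hY)\ge\sum_{y\text{ isolated}}p_y\log\frac1{p_y},
 \qquad
 r(hY)\ge\sum_{y\ne y_\star\text{ isolated}}p_y.
\]
The second inequality holds because the heaviest fiber of \(h\) has mass at most \(p_{y_\star}\) plus the total mass of the non-isolated points other than \(y_\star\). Taking expectations gives \(\E_h\Phi(hY)\ge(1-\eps)\Phi(Y)\).

Keeping \(a\) uniformly chosen output bits of \(h\) produces a uniformly random linear map to \(\F_2^a\). By~\eqref{eq:shearer}, this retains on average a fraction \(a/k\ge1/\beta\) of \(\Phi(hY)\). The seed thus has coefficient
\[
 \rho+\frac{(1-\rho)(1-\eps)}{\beta}=\delta-\gamma\eps\ge\delta-\frac\eps2.\qedhere
\]
\end{proof}

\subsection{Matching exponents}

\begin{proof}[Proof of Theorem~\ref{thm:qlr}]
Put \(\Lambda:=(2\ell)^{(1-\rho)/(\gamma-\eps)}\). Increasing \(B\) only strengthens sector-optimality, so assume that \(B\ge\lfloor\Lambda\rfloor+1\).

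If \(b\ge1\), apply Proposition~\ref{prop:seed} to the hashing seed. By Lemma~\ref{lem:hash}, we obtain an \((\eps,B)\)-sector-optimal code with \(L_Q(\rho,\ell)\ge4^b\). If \(b\le0\), use the seed \(\cM=0\), for which the same inequality is trivial. Since \(b\ge\beta\log_2(\ell/2)-\log_2(1/\eps)-2\), in both cases
\[
 L_Q(\rho,\ell)\ge\frac{\eps^2}{16}\Bigl(\frac\ell2\Bigr)^{2\beta}.
\]

Finally, a sector list of \(\lfloor\Lambda\rfloor+1\) words would be \((\delta-\eps)\)-certified. Since \(1-\rho>1/2\), this contradicts Lemma~\ref{lem:convert}(b). Hence \(L_X(\rho,\ell),L_Z(\rho,\ell)\le\Lambda\).
\end{proof}

\begin{thebibliography}{CDKSY13}\small

\bibitem[Bac06]{Bac06}
D.~Bacon. Operator quantum error-correcting subsystems for self-correcting quantum memories. \emph{Phys. Rev. A} 73, 2006.

\bibitem[BCDZ26]{BCDZ26}
J.~Brakensiek, Y.~Chen, M.~Dhar, and Z.~Zhang. Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities. \emph{STOC} 2026. arXiv:2510.13775.

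\bibitem[BGG24]{BGG24}
T.~Bergamaschi, L.~Golowich, and S.~Gunn. Approaching the quantum Singleton bound with approximate error correction. \emph{STOC} 2024.

\bibitem[CCE09]{CCE09}
E.~Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 2009.

\bibitem[CDKSY13]{CDKSY13}
M.~Christ, J.~Demmel, N.~Knight, T.~Scanlon, and K.~Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part~1. arXiv:1308.0068, 2013.

\bibitem[CZ25]{CZ25}
Y.~Chen and Z.~Zhang. Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. \emph{STOC} 2025.

\bibitem[GGR11]{GGR11}
P.~Gopalan, V.~Guruswami, and P.~Raghavendra. List decoding tensor products and interleaved codes. \emph{SIAM J. Comput.} 40, 2011.

\bibitem[GJS26]{GJS26}
W.~Gay, F.~G. Jeronimo, and A.~Shukul. Explicit capacity-achieving quantum LDPC codes list decodable in near-linear time. arXiv:2609.40313, 2026.

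\bibitem[JM26]{JM26}
F.~G. Jeronimo and X.~Ma. Quantum list recovery and decoding: Achievability and limitations. arXiv:2609.40262, 2026.

\bibitem[JMS26]{JMS26}
F.~G. Jeronimo, X.~Ma, and N.~Shagrithaya. From random quantum codes to explicit qLDPC codes via local properties. arXiv:2609.40252, 2026.

\bibitem[Joh62]{Joh62}
S.~M. Johnson. A new upper bound for error-correcting codes. \emph{IRE Trans. Inform. Theory} 8, 1962.

\bibitem[LMS25]{LMS25}
M.~Levi, J.~Mosheiff, and N.~Shagrithaya. Random Reed--Solomon codes and random linear codes are locally equivalent. \emph{FOCS} 2025.

\bibitem[LS08]{LS08}
D.~Leung and G.~Smith. Communicating over adversarial quantum channels using quantum list codes. \emph{IEEE Trans. Inform. Theory} 54, 2008.

\bibitem[LS25]{LS25}
R.~Li and N.~Shagrithaya. Near-optimal list-recovery of linear code families. \emph{RANDOM} 2025.

\bibitem[ST20]{ST20}
C.~Shangguan and I.~Tamo. Combinatorial list-decoding of Reed--Solomon codes beyond the Johnson radius. \emph{STOC} 2020.

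\end{thebibliography}

\end{document}
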